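# Budget-Oblivious Rounding for Multi-Objective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a unit flow in an acyclic digraph of size $n$ can be rounded to a path without looking at the budgets it has to meet. Our rounding uses each arc with probability at most $1+\epsilon$ times its flow. For *every* non-negative length function, the length of the path has an exponential tail whose scale is within a factor $O(\epsilon^{-1}\log^5 n)$ of the best bound achieved by a path decomposition tailored to that function. Hence budgets that a flow can meet one at a time can nearly be met all together, and a compact linear program certifies this. We apply the result to problems in which the number $k$ of budgets is part of the input. For feasible instances of bipartite matching, arborescence and, more generally, common basis of two matroids on $m$ elements, we find in expected polynomial time a solution of optimal weight that violates each budget by a factor $O(\log^5 m\log^2 k)$.

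## 1 Introduction

When a solution is judged by several criteria, it is customary to optimize one of them and to put budgets on the rest. Given a family $\mathcal F$ of subsets of a ground set, a linear weight function $\mathrm w$, non-negative linear length functions $\ell^1,\dots,\ell^k$ and positive budgets $\mathrm L_1,\dots,\mathrm L_k$, we consider the problem

$$\text{OPT}:=\max\{\mathrm w(S):\ S\in\mathcal F,\ \ \ell^i(S)\le \mathrm L_i\ \text{ for } 1\le i\le k\}.\tag{1}$$

Throughout, the data are rational and written in binary, $k\ge2$, and (1) is assumed feasible. A set $S\in\mathcal F$ has *optimal weight* if $\mathrm w(S)\ge\text{OPT}$, and *violation* $\alpha$ if $\ell^i(S)\le\alpha\mathrm L_i$ for all $i$. We study two problems.

1. In MULTI-OBJECTIVE PATH, $\mathcal F$ consists of the $s$–$t$ paths of an acyclic digraph $(V,A)$ of size $n=|V|+|A|$. Weights may have either sign. By layering, this includes shortest paths with non-negative costs in arbitrary digraphs.

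2. In MULTI-OBJECTIVE COMMON BASIS, $\mathcal F$ consists of the common bases of two matroids on $m$ elements, given by independence oracles. This includes arborescences and bipartite perfect matchings. By guessing the size of the solution and truncating the matroids, it also includes arbitrary bipartite matchings.

Grandoni, Ravi and Singh [10] showed that rounding linear programs gives approximation schemes for multi-objective spanning trees, matroid bases and bipartite matchings. Their algorithms need $k$ to be fixed, and for matchings they lose some weight.

For a single matroid, the first restriction was overcome by swap rounding [6]. This procedure never looks at the budgets, yet satisfies a Chernoff bound for each of them. The natural relaxation for paths admits nothing of the kind, since its integrality gap is $\Omega(\sqrt n)$ [13]. This leaves a basic question. Which budgets can a fractional path be rounded to respect, and does one rounding serve them all?

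**Our Results.** Call $\mathrm L$ *attainable* for a unit flow $x$ and a length function $\ell$ if $x$ is a convex combination of paths of $\ell$-length at most $\mathrm L$. Different length functions may call for entirely different decompositions of $x$. Our main result is that one distribution competes with all of them.

**Theorem 1.** *There is a randomized algorithm that, given only a rational unit $s$–$t$ flow $x$ in an acyclic digraph of size $n$ and a rational $\epsilon\in(0,1]$, returns in expected polynomial time an $s$–$t$ path $P$ with the following properties, where $\Gamma=O(\epsilon^{-1}\log^5 n)$.*

*(i) $\Pr[a\in P]\le(1+\epsilon)x_a$ for every arc $a$.*

*(ii) For every $\ell:A\to\mathbb R_+$, every $\mathrm L>0$ attainable for $x$ and $\ell$, and every $\tau\ge0$,*
$$\Pr[\ell(P)\ge\tau\,\Gamma\,\mathrm L]\le 2e^{-\tau}.$$

Theorem 1 is proved in Section 2. The proof uses only a linear relaxation of attainability. It therefore yields a linear program of size $O(kn)$ whose solutions can be rounded with polylogarithmic violation. Using this program, we also obtain optimal weight.

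**Theorem 2.** *For* MULTI-OBJECTIVE PATH *with $k$ part of the input, a path of optimal weight and violation $O(\log^5 n\log k)$ can be found in expected polynomial time.*

Theorem 2 is proved in Section 2.1. Even without a weight function, the best published polynomial-time guarantees that we know of are the trivial factor $k$ and $O(\sqrt{n\log k/\log\log k})$ [13]. The polylogarithmic guarantees in [14,15] take quasi-polynomial time on general instances.

**Theorem 3.** *For* MULTI-OBJECTIVE COMMON BASIS *with $k$ part of the input, a common basis of optimal weight and violation $O(\log^5 m\log^2k)$ can be found in expected polynomial time.*

Theorem 3 is proved in Section 3. The dependent rounding procedures for matchings and matroid intersection [1,3,7] also handle many budgets. However, they discard a fraction of the solution, so they preserve neither optimal weight nor the property of being a basis.

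These results have limits. Unless NP has subexponential-time algorithms, deterministic algorithms for paths must incur violation $\tilde\Omega(\log^2 n)$, even in quasi-polynomial time [5]. We do not match this exponent. Theorem 1 itself is false for bipartite perfect matchings (Proposition 1), so Theorem 3 needs a further argument. Our results do not cover perfect matchings in non-bipartite graphs.

**Our Techniques.** The algorithm solves a linear program, fixes the middle vertex of the path, and iterates on the two halves. Recursion on the middle of the path, and the moment calculation that goes with it, are taken from earlier work [14,15]. There the relaxation contains variables for all sequences of choices, which accounts for the quasi-polynomial running time. We start from the flow $x$ alone and construct the conditional flows as they are needed.

A conditional flow respects all attainable budgets, up to a modest factor, if its density with respect to $x$ has small total variation. Our key lemma produces such densities. Consider the random walk defined by a flow with several sources. We perturb its transition probabilities by factors $1\pm\delta$ that depend on the source, without changing the aggregate flow. Each source is pushed towards the places where its share of the flow is smaller. This generates entropy at a rate proportional to the variation of the shares. Since the entropy is at most $\ln n$, the total variation is $O(\delta^{-1}\log n)$.

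Optimal weight comes from a scaling argument. At each scale, either two approximate subpaths join into a path of the required weight, or we learn the prefix weights of the optimal path more accurately. For common bases, we apply Theorem 2 to exchange graphs inside a local search, which uses the exponential potential familiar from online load balancing [2].

**Related Work.** For fixed $k$, approximation schemes can be obtained from exact pseudo-polynomial algorithms [16], from the sparsity of vertex solutions [10,11], or from dependent rounding [7]. Their running times are exponential in $k$.

For unbounded $k$, the classical tool is the randomized rounding of Raghavan and Thompson [17]. It samples from an arbitrary path decomposition, and its concentration comes from the independence of different commodities. Theorem 1 concerns the choice of the decomposition for a single commodity.

The closest work is that of Li, Xu and Zhang [14] and of Makarychev, Ovsiankin and Tani [15], who obtain violation $O(\log n\log k)$ for paths in quasi-polynomial time. For series-parallel graphs, the relaxation in [14] bounds the length inside each block by the budget times the flow through the block. Our relaxation imposes such a bound on every vertex set, by means of load variables of the kind introduced for routing problems by Gavish and Graves [9]. For other network design problems with many criteria, see [19].

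## 2 Multi-Objective Path

We write $\mathrm{in}(v)$ and $\mathrm{out}(v)$ for the sets of arcs entering and leaving $v$. Our relaxation has a flow variable $x_a$ for each arc $a$. It also has a variable $F^i_a$ for the $i$th length accumulated before $a$ is traversed.

$$
\begin{array}{lll}
\text{(LP-P)}& x\ \text{is a unit } s\text{–}t\text{ flow},\\[2pt]
&\displaystyle\sum_{a\in \mathrm{out}(v)}F^i_a=\sum_{a\in \mathrm{in}(v)}\big(F^i_a+\ell^i(a)x_a\big),&\forall\, v\ne s,t,\ \ 1\le i\le k,\\[2pt]
&F^i_a\ge0,\qquad F^i_a+\ell^i(a)x_a\le \mathrm L_i\,x_a,&\forall\, a\in A,\ \ 1\le i\le k.
\end{array}
$$

We say that $x$ *carries* $(\ell,\mathrm L)$ if the last two lines have a solution $F$ for this one length function and budget. If $\mathrm L$ is attainable for $x$ and $\ell$, then $x$ carries $(\ell,\mathrm L)$. To see this, draw a path from the decomposition, and let $F_a$ be the expected length of its part before $a$, counted as zero if the path avoids $a$. In particular, (LP-P) is a relaxation of (1). We prove Theorem 1(ii) for every pair that $x$ carries.

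We first normalize the graph. Delete everything outside the support of $x$, and let $h=\lceil\log_2n\rceil$. Put the vertices in layers $0,1,2,\dots$, one per layer in topological order, except that $t$ goes in layer $2^h$. Subdivide the arcs so that each joins consecutive layers, and give the length of an original arc to its first part. The flow still carries the same pairs. Each layer now has at most $n$ vertices, and there are at most $2n^2$ arcs.

For a function $\varphi:V\cup A\to\mathbb R_+$, define its *variation* by

$$\mathrm{var}(\varphi)=\sum_{a=uv}x_a\big(|\varphi(u)-\varphi(a)|+|\varphi(a)-\varphi(v)|\big).$$

The following lemma is the reason why the algorithm can ignore the lengths.

**Lemma 1.** *If $x$ carries $(\ell,\mathrm L)$ and $\varphi(s)=\varphi(t)=0$, then $\sum_a\varphi(a)\ell(a)x_a\le \mathrm L\cdot\mathrm{var}(\varphi)$.*

*Proof.* Let $F'_a=F_a+\ell(a)x_a$. The equations of (LP-P) give $\sum_{a=uv}\varphi(u)F_a=\sum_{a=uv}\varphi(v)F'_a$. Therefore
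$$\sum_a\varphi(a)(F'_a-F_a)=\sum_{a=uv}\Big[(\varphi(a)-\varphi(v))F'_a+(\varphi(u)-\varphi(a))F_a\Big].$$
Both $F_a$ and $F'_a$ lie in $[0,\mathrm Lx_a]$, and the claim follows. ∎

We fix the parameters

$$\delta=\frac1{2h},\qquad b=21h^2,\qquad T=\frac{70h^3}{\epsilon},\qquad T_j=\Big(2-\frac jh\Big)T,\qquad K=\Big\lceil\frac{8n^3}{\epsilon}\Big\rceil .$$

A *flow of height* $j$ is a flow $f$ from one vertex in layer $i2^j$ to one vertex in layer $(i+1)2^j$, for some integer $i$. Its *roughness* $r_j(f)$ is the minimum of $\mathrm{var}(\varphi)$ over all $\varphi\ge0$ that vanish at every vertex not strictly between these two layers and satisfy

$$(1-\delta)^{h-j}\varphi(a)x_a\ \le\ f_a\ \le\ (1+\delta)^{h-j}\varphi(a)x_a\qquad\forall\, a\in A.\tag{2}$$

The two factors in (2) lie in $[1/2,2]$. Roughness is positively homogeneous and is given by a linear program. We use three further properties.

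(R1) $r_h(x)\le2$. For this, take $\varphi=1$ everywhere except at $s$ and $t$.

(R2) If $x$ carries $(\ell,\mathrm L)$, then $\sum_a\ell(a)f_a\le2\mathrm L\,r_j(f)$. This follows from Lemma 1 and (2).

(R3) If $f$ and $f'$ have the same endpoints, then $r_j(f')\le r_j(f)+4\|f-f'\|_1$. To see this, take an optimal $\varphi$ for $f$ and write $f_a=c_a\varphi(a)x_a$, with $c_a$ in the range allowed by (2). Replacing $\varphi(a)$ by $f'_a/(c_ax_a)$ changes $x_a\varphi(a)$ by at most $2|f_a-f'_a|$, and affects two terms of the variation.

The algorithm is the call $\mathrm{Round}(x,h)$ of the following procedure.

> **Algorithm for Rounding a Flow:** $\mathrm{Round}(f,j)$, where $f$ is a unit flow of height $j$ from $u_0$ to $v_0$.
>
> 1. If $j=0$, return one arc, choosing $a$ with probability $f_a$. Otherwise, let $p_z$ be the flow through a vertex $z$ of the middle layer, and let $Z=\{z:p_z>0\}$.
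> 2. By linear programming, write $f=\sum_{z\in Z}(g^{z,1}+g^{z,2})$ so as to minimize $\sum_z\big(r_{j-1}(g^{z,1})+r_{j-1}(g^{z,2})\big)$. Here $g^{z,1}$ is a $u_0$–$z$ flow and $g^{z,2}$ is a $z$–$v_0$ flow, both of value $p_z$.
> 3. Let $Q$ be the least common denominator of $f$. Round each arc value of each of these flows up or down to a multiple of $1/(KQ)$, preserving flow conservation and the value $p_z$. Divide by $p_z$ to obtain unit flows $f^{z,1}$ and $f^{z,2}$.
> 4. Choose $z\in Z$ with probability proportional to $p_z\omega_z$, where
> $$\omega_z=\max\Big\{0,\ 1-\frac{r_{j-1}(f^{z,1})+r_{j-1}(f^{z,2})+(j-1)b}{T_j}\Big\}.$$
> 5. Run $\mathrm{Round}(f^{z,1},j-1)$ and $\mathrm{Round}(f^{z,2},j-1)$ independently, and return the concatenation.

Step 3 is possible by the integrality of flow polytopes, and serves only to keep the numbers short. Step 4 biases the choice away from rough flows.

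**Analysis.** We begin with the entropy lemma. Let $\Sigma_Z$ denote the simplex of probability vectors on $Z$.

**Lemma 2.** *Let $f$ be a flow, positive on all arcs of an acyclic digraph, from a set $Z$ of sources without entering arcs to a single sink $v_0$. Let $p\in\Sigma_Z$ be the vector of supplies, all positive, and let $0<\delta<1$. Then there are vectors $\rho(v)\in\Sigma_Z$, one for each vertex, and $z$–$v_0$ flows $g^z$ of value $p_z$, such that $\sum_zg^z=f$,*

$$(1-\delta)\rho_z(u)f_a\le g^z_a\le(1+\delta)\rho_z(u)f_a\qquad\text{for all } z\in Z\text{ and } a=uv,$$

*and*

$$\sum_{a=uv}f_a\,\|\rho(u)-\rho(v)\|_1\le\frac{2\ln|Z|}{\delta}.$$

*Proof.* Let $\rho(z)$ be the $z$th unit vector for $z\in Z$, and let $\rho(v_0)=p$. Call the other vertices *inner*. We determine their vectors by a fixed-point argument.

Suppose that a vector $\rho(v)\in\Sigma_Z$ is given at each inner vertex. For each arc $a=uv$, choose $\sigma^a\in[0,1]^Z$ such that $\sigma^a_z=1$ if $\rho_z(u)>\rho_z(v)$, and $\sigma^a_z=0$ if $\rho_z(u)<\rho_z(v)$. Put

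$$c^a_z=1+\delta\big(\sigma^a_z-\langle\rho(u),\sigma^a\rangle\big),\qquad g^z_a=c^a_z\,\rho_z(u)f_a.$$

Then $c^a_z\in[1-\delta,1+\delta]$ and $\sum_zg^z_a=f_a$. For an inner vertex $v$ with throughput $f(v)$, define

$$\rho'_z(v)=\rho_z(v)+\frac{g^z(\mathrm{in}(v))-g^z(\mathrm{out}(v))}{2f(v)}.$$

These numbers sum to one over $z$. They are non-negative because $g^z(\mathrm{out}(v))\le2\rho_z(v)f(v)$.

For fixed $\rho$, the admissible choices of $\sigma$ form a box, and $\rho'$ is affine in $\sigma$. So the possible values of $\rho'$ form a non-empty compact convex set. This correspondence has a closed graph, since strict inequalities between coordinates of $\rho$ persist in a neighborhood. Kakutani's theorem [12] states that such a correspondence from a compact convex subset of Euclidean space to itself has a fixed point. Fix $\rho$ and $\sigma$ with $\rho'=\rho$.

Each $g^z$ is now conserved at the inner vertices. It equals $f$ on the arcs leaving $z$, and vanishes on the arcs leaving other sources. Hence it is a $z$–$v_0$ flow of value $p_z$.

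It remains to bound the variation. For $a=uv$, we have $g^z_a>0$ exactly when $\rho_z(u)>0$. In this case also $\rho_z(v)>0$, because either $v=v_0$ or $g^z$ is positive on some arc leaving $v$. Telescoping $\ln\rho_z$ along the flow $g^z$ gives

$$\sum_{a=uv}\ \sum_{z:\,\rho_z(u)>0}g^z_a\ln\frac{\rho_z(u)}{\rho_z(v)}=\sum_zp_z\ln\frac1{p_z}\le\ln|Z|.\tag{3}$$

Since $\ln y\ge1-1/y$, the inner sum for the arc $a$ is at least

$$f_a\sum_{z:\,\rho_z(u)>0}c^a_z\big(\rho_z(u)-\rho_z(v)\big)\ \ge\ f_a\sum_{z\in Z}c^a_z\big(\rho_z(u)-\rho_z(v)\big).$$

The differences $\rho_z(u)-\rho_z(v)$ sum to zero. Thus the last expression equals

$$\delta f_a\sum_z\sigma^a_z\big(\rho_z(u)-\rho_z(v)\big)=\frac\delta2\,f_a\|\rho(u)-\rho(v)\|_1 .$$

Substituting in (3) completes the proof. ∎

The fixed point is needed only in the analysis. It shows that a split increases the roughness by an *additive* amount on average.

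**Lemma 3.** *The flows obtained in Step 3 satisfy*

$$\sum_zp_z(f^{z,1}+f^{z,2})\le\Big(1+\frac\epsilon{8h}\Big)f\qquad\text{and}\qquad\sum_zp_z\big(r_{j-1}(f^{z,1})+r_{j-1}(f^{z,2})\big)\le r_j(f)+b.$$

*Proof.* We first exhibit a good solution of the program in Step 2. Let $\varphi$ attain $r_j(f)$. Let $A_2$ be the set of arcs between the middle layer and the layer of $v_0$. Apply Lemma 2 to the support of $f$ in $A_2$, obtaining vectors $\rho$ and flows $g^{z,2}$. Define

- $\psi^z(a)=\varphi(a)\rho_z(u)$ for each arc $a=uv$ of this support,
- $\psi^z(v)=\varphi(v)\rho_z(v)$ for each inner vertex $v$ of this support,

and let $\psi^z$ be zero elsewhere. Then $\psi^z$ and $g^{z,2}$ satisfy (2) at height $j-1$, so $r_{j-1}(g^{z,2})\le\mathrm{var}(\psi^z)$.

Only arcs $a=uv$ in $A_2$ contribute to $\sum_z\mathrm{var}(\psi^z)$. If $f_a=0$, then $\varphi(a)=0$, and $a$ contributes at most what it contributes to $\mathrm{var}(\varphi)$. Suppose that $f_a>0$. At the tail, $\sum_z|\psi^z(u)-\psi^z(a)|$ equals $|\varphi(u)-\varphi(a)|$ if $u$ is inner, and equals $\varphi(a)$ if $u\in Z$. At the head,

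$$\sum_z|\psi^z(a)-\psi^z(v)|\le|\varphi(a)-\varphi(v)|+\varphi(a)\|\rho(u)-\rho(v)\|_1 .$$

This also holds for $v=v_0$, where $\varphi$ vanishes.

Now use $x_a\varphi(a)\le2f_a$ and $\ln|Z|\le h$. It follows that $\sum_z\mathrm{var}(\psi^z)$ exceeds the contribution of $A_2$ to $\mathrm{var}(\varphi)$ by at most
$$2+\frac{4\ln|Z|}{\delta}\le2+8h^2.$$
The first half is treated in the same way after reversing its arcs. Hence the optimum in Step 2 is at most $r_j(f)+4+16h^2$.

Step 3 changes each arc value of each flow by less than $1/(KQ)$, and leaves zeros unchanged. A positive $f_a$ is at least $1/Q$, so the total flow on $a$ grows by a factor of at most $1+n/K\le1+\epsilon/(8h)$. By (R3), the total roughness grows by at most $4\cdot n\cdot2n^2/K\le1$. Finally, $5+16h^2\le b$, and homogeneity gives the claim. ∎

Lemma 3 controls only an average. The bias in Step 4 turns it into a bound that holds in every call. Define the *slack* of a unit flow of height $j$ as

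$$S_j(f)=1-\frac{r_j(f)+jb}{T_j}.$$

**Lemma 4.** *Suppose that $S_j(f)>0$. Then $\mathrm{Round}(f,j)$ is well defined, all its recursive calls have slack at least $1/(2h)$, and its output contains each arc $a$ with probability at most $(1+\frac{\epsilon}{8h})^jf_a/S_j(f)$.*

*Proof.* We use induction on $j$, the case $j=0$ being clear. By Lemma 3, the normalizing constant $\Omega=\sum_zp_z\omega_z$ is at least $S_j(f)$, and is therefore positive.

Suppose that $\omega_z>0$, and let $f'$ be $f^{z,1}$ or $f^{z,2}$. Then $r_{j-1}(f')+(j-1)b\le(1-\omega_z)T_j$. Hence

$$S_{j-1}(f')\ge1-(1-\omega_z)\frac{T_j}{T_{j-1}}\ge\max\Big\{\omega_z,\ \frac1{2h}\Big\}.$$

By induction, the probability of using $a$ is at most

$$\sum_{z:\,\omega_z>0}\frac{p_z\omega_z}{\Omega}\Big(1+\frac\epsilon{8h}\Big)^{j-1}\frac{f^{z,1}_a+f^{z,2}_a}{\omega_z}.$$

The factors $\omega_z$ cancel, and the first inequality of Lemma 3 finishes the proof. ∎

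*Proof.* (Theorem 1) There are $O(n)$ calls, each solving polynomially many linear programs. The flows passed to the recursive calls have common denominator $KQp_z$, which is an integer not exceeding $KQ$. So all numbers have polynomial length, and the expected running time is polynomial.

By (R1), $S_h(x)\ge1-23h^3/T\ge1-\epsilon/3$. Also $(1+\frac\epsilon{8h})^h\le1+\epsilon/4$. Since $(1+\epsilon/4)/(1-\epsilon/3)\le1+\epsilon$, Lemma 4 gives (i).

Suppose now that $x$ carries $(\ell,\mathrm L)$. Every call has slack at least $1/(2h)$, and hence roughness at most $2T$. By Lemma 4 and (R2), the expected length of its output, given its input, is at most

$$\mu:=4h\cdot2\mathrm L\cdot2T=16hT\mathrm L.$$

Let $\lambda=1/(8h\mu)$ and $\gamma_j=2(1+\frac1{2h})^j$, so that $\gamma_j\le4$ for $j\le h$. We claim that the output $P$ of any call of height $j$ satisfies

$$\mathbb E\,e^{\lambda\ell(P)}\le1+\gamma_j\lambda\,\mathbb E\,\ell(P).\tag{4}$$

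For $j=0$, the last line of (LP-P) gives $\ell(a)\le\mathrm L\le1/\lambda$. Then (4) follows from $e^y\le1+2y$ on $[0,1]$.

For $j\ge1$, condition on $z$, and let $m_1,m_2\le\mu$ be the expected lengths of the two halves. By independence and induction, the conditional expectation of $e^{\lambda\ell(P)}$ is at most

$$(1+\gamma_{j-1}\lambda m_1)(1+\gamma_{j-1}\lambda m_2)\le1+\gamma_{j-1}(1+4\lambda\mu)\lambda(m_1+m_2)=1+\gamma_j\lambda(m_1+m_2).$$

Averaging over $z$ proves (4). In particular, $\mathbb E\,e^{\lambda\ell(P)}\le1+4\lambda\mu\le2$ for the final path. Markov's inequality gives (ii) with $\Gamma=128h^2T=O(\epsilon^{-1}\log^5n)$. ∎

Take $\epsilon=1$ and $\tau=\ln(4k)$, and repeat until all $k$ bounds hold. Each attempt succeeds with probability at least $1/2$, so we obtain the following.

**Corollary 1.** *In expected polynomial time one can either find that (LP-P) is infeasible, in which case no path meets all budgets, or find a path of violation $O(\log^5n\log k)$.*

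### 2.1 Paths of Optimal Weight

We return to the original graph. Scale the weights to integers, and minimize the cost $c=-\mathrm w$. The following procedure tests an integer target $C$.

> **Algorithm for Multi-Objective Path**
>
> 1. Set $\Delta=1+\sum_a|c(a)|$, and $\pi(v)=0$ for all $v$.
> 2. Let $\xi=\Delta/(8n)$. Form the acyclic digraph on the *states* $(v,j)$, where $v\in V$ and $j$ is an integer with $|j|\le9n$. Each arc $a=uv$ has a copy, with the same lengths, from $(u,j)$ to $\big(v,\ j+\lfloor(c(a)+\pi(u)-\pi(v))/\xi\rfloor\big)$, whenever both states exist.
> 3. Apply Corollary 1 to every ordered pair of states, and project the paths found to the original graph. Let $d(v)$ and $d'(v)$ be the least costs of the resulting $s$–$v$ and $v$–$t$ paths. Trivial paths are included, and the value is $\infty$ if there is no such path.
> 4. If $d(v)+d'(v)\le C$ for some $v$, return the concatenation of the two paths. Otherwise, fail if $\Delta<4$. If $\Delta\ge4$, set $\pi(v)=d(v)$ wherever this is finite, divide $\Delta$ by $8$, and go to Step 2.

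*Proof.* (Theorem 2) There are polynomially many rounds, and the graph of states has size $O(n^2)$. A returned path has cost at most $C$. It consists of two paths given by Corollary 1, so its violation is $O(\log^5n\log k)$.

Suppose that some path $P^*$ meets all budgets and has cost at most $C$. We show that the procedure does not fail. For $v$ on $P^*$, let $\pi^*(v)$ be the cost of $P^*$ up to $v$. We maintain the invariant that $\pi(s)=0$ and

$$|\pi(v)-\pi^*(v)|\le\Delta\qquad\text{for all } v\text{ on }P^*.$$

It holds initially. Under the invariant, the rounded costs along each prefix of $P^*$ add up to a number in $[-9n,8n]$. So $P^*$ lifts to a path of states starting at $(s,0)$. Two paths with the same end states have true costs that differ by at most $n\xi=\Delta/8$. Every prefix and suffix of $P^*$ meets the budgets, and therefore

$$d(v)\le\pi^*(v)+\Delta/8,\qquad d'(v)\le C-\pi^*(v)+\Delta/8\qquad\text{for all } v\text{ on }P^*.$$

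If $\Delta<4$, integrality gives $d(v)+d'(v)\le C$, and a path is returned. In a round where no path is returned, we have $d(v)>C-d'(v)\ge\pi^*(v)-\Delta/8$. Together with $d(s)=0$, this is the invariant for the next round.

Thus the procedure succeeds for every $C\ge-\text{OPT}$. Binary search on $C$ finds a path of optimal weight. ∎

## 3 Multi-Objective Bipartite Matching and Common Basis

In this section we prove Theorem 3. We first show that a fractional perfect matching cannot in general be rounded as in Theorem 1.

**Proposition 1.** *For every $r\ge2$, there are a bipartite multigraph of size $O(r^2)$, a fractional perfect matching $x$ and $2r$ length functions with the following property. For each function, $x$ is a convex combination of perfect matchings of length at most $1$. Yet every perfect matching has length at least $(r-1)/2$ under one of the functions.*

*Proof.* Form a digraph with $r$ disjoint lines, indexed modulo $r$, each entered from $s$ and leading to $t$. A line has $r-1$ steps. Each step consists of a red and a blue forward arc and one backward arc. For each line and each color, one length function counts the arcs of that color in that line.

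Split each vertex other than $s,t$ into a tail copy and a head copy, joined by an edge of length zero. Perfect matchings of the resulting bipartite multigraph correspond to vertex-disjoint unions of one $s$–$t$ path and any number of cycles. The path traverses a whole line, which gives the lower bound.

Now choose a line $g$ uniformly and take its red path. For $1\le j\le r-1$, add the two-cycle formed by the blue and backward arcs of step $j$ in line $g+j$. Each arc is used with probability $1/r$, and all blue lengths are at most $1$. Exchanging the colors gives a distribution with the same marginals in which all red lengths are at most $1$. ∎

We therefore move between integral solutions. Let $E$ be the ground set. All bases have the same size, so we may assume that the weights are non-negative integers. Scale all budgets to $1$, and delete the elements with some length above $1$. Round the remaining lengths down to multiples of $1/m$, which costs an additive $1$ in the final violation. Let $B^*$ be an optimal solution of the original instance.

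We use two standard facts (see also [18]).

- For bases $B,B'$ of a matroid, there is a bijection $\beta:B\setminus B'\to B'\setminus B$ such that $B-e+\beta(e)$ is a basis for all $e\in B\setminus B'$ [4].
- The intersection of two matroid base polytopes is the convex hull of the common bases [8], and a common basis of minimum cost can be found in polynomial time.

**Lemma 5.** *There is an integer $\alpha=O(\log^5m\log k)$, $\alpha\ge4$, such that the following holds. Given a common basis $B$ and costs $c\in\mathbb Q^E$, one can find in expected polynomial time a common basis $B'$ with $\ell^i(B'\setminus B)\le\alpha$ for all $i$. Moreover, if $c(B^*)<c(B)$, then*
$$c(B')-c(B)\le\frac{c(B^*)-c(B)}{m^2}.$$

*Proof.* Form the exchange digraph on $E$. For $e\in B$ and $f\notin B$, it has the arc $ef$ if $B-e+f$ is a basis of the first matroid, and the arc $fe$ if $B-e+f$ is a basis of the second. An arc entering $f\notin B$ gets cost $c(f)$ and lengths $\ell^i(f)$. An arc entering $e\in B$ gets cost $-c(e)$ and lengths zero.

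Suppose that $c(B^*)<c(B)$. The bijections for the two matroids partition $B\triangle B^*$ into directed cycles. Each of them meets all budgets, and one has cost at most $(c(B^*)-c(B))/m$.

The non-empty closed walks with at most $m$ arcs correspond to the source–sink paths of an acyclic digraph of size $O(m^4)$, which has one layered copy of the exchange digraph for each starting element. Theorem 2 thus gives a closed walk $R$ whose lengths are at most $\alpha$ and whose cost is at most $(c(B^*)-c(B))/m$.

The walk has the same number $q\le m$ of arcs of each type. Average the incidence vectors of the sets $B-e+f$ over its arcs of the first type, counted with multiplicity. Doing so over the arcs of the second type gives the same point, since each visit to an element uses one arc of each type. This point lies in both base polytopes. It is supported on $B$ and the elements of $R$, and has cost $c(B)+\mathrm{cost}(R)/q$.

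Hence a cheapest common basis $B'$ within this support has the required properties. If no walk is found, we return $B$. ∎

Let $\lambda=m\ln(1+\frac1{\alpha m})$, so that $\frac1{2\alpha}\le\lambda\le\frac1\alpha$. For an integer target $0\le W\le\mathrm w(E)$ and a multiplier $\theta\ge0$, define

$$\Phi(B)=\sum_{i=1}^ke^{\lambda\ell^i(B)},\qquad\Psi(B)=\Phi(B)+\theta\,(W-\mathrm w(B)).$$

By the choice of $\lambda$, the numbers $y_i=e^{\lambda\ell^i(B)}$ are rationals of polynomial length. A *move* from $B$ applies Lemma 5 with the costs $c=\gamma-\theta\mathrm w$, where

$$\gamma(e)=\begin{cases}\displaystyle\frac2\alpha\sum_iy_i\,\ell^i(e)&\text{if } e\notin B,\\[8pt]\displaystyle\sum_{i:\,\ell^i(B)>0}\frac{y_i-1}{\ell^i(B)}\,\ell^i(e)&\text{if } e\in B.\end{cases}$$

The move *succeeds* if the resulting basis $B'$ satisfies $\Psi(B')\le(1-\frac1{6m^2})\Psi(B)$. In that case $B$ is replaced by $B'$.

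> **Algorithm for Multi-Objective Common Basis** (with target $W$)
>
> *Balancing*
>
> (a) Start with any common basis $B$ and with $\theta=0$. Make moves until $\Phi(B)\le3k$.
>
> *Raising the weight*
>
> (b) Set $\theta=k/(\mathrm w(E)+1)$.
>
> (c) As long as $\mathrm w(B)<W$, double $\theta$ if $\Psi(B)\le3k$, and make a move otherwise. If a move does not succeed, reject $W$.
>
> (d) Return $B$.

**Analysis.** The costs $\gamma$ charge for the elements that are added and give credit for those that are removed. The credit keeps the lengths from accumulating over many moves.

**Lemma 6.** *Suppose that $\Psi(B)>3k$, and that either $\theta=0$ or $\mathrm w(B)<W\le\mathrm{OPT}$. Then the move from $B$ succeeds.*

*Proof.* Fix $i$, and let $a=\ell^i(B'\setminus B)$ and $r=\ell^i(B\setminus B')$. Since $\lambda a\le1$,

$$e^{\lambda\ell^i(B')}=y_ie^{-\lambda r}+y_ie^{-\lambda r}(e^{\lambda a}-1)\le y_i-\frac{y_i-1}{\ell^i(B)}\,r+\frac2\alpha\,y_i\,a .$$

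Here we bounded the convex function $r\mapsto y_ie^{-\lambda r}$ by its chord on $[0,\ell^i(B)]$. The middle term on the right is omitted if $\ell^i(B)=0$. Summing over $i$ gives $\Phi(B')-\Phi(B)\le\gamma(B')-\gamma(B)$, and hence

$$\Psi(B')-\Psi(B)\le c(B')-c(B).\tag{5}$$

By definition, $\gamma(B)=\Phi(B)-k$. Since $y_i-1\le\lambda\ell^i(B)y_i$, the bound $\gamma(e)\le\frac2\alpha\sum_iy_i\ell^i(e)$ holds for every element. As $B^*$ meets the budgets and $\alpha\ge4$, we get $\gamma(B^*)\le\Phi(B)/2$. Therefore

$$c(B^*)-c(B)\le k-\frac{\Phi(B)}2-\theta(W-\mathrm w(B))\le k-\frac{\Psi(B)}2\le-\frac{\Psi(B)}6.$$

The claim follows from Lemma 5 and (5). ∎

*Proof.* (Theorem 3) Initially $\Phi(B)\le ke^m$. By Lemma 6, Step (a) ends after $O(m^3)$ moves. After Step (b) we have $\Psi(B)\le4k$.

In Step (c), a successful move decreases $\Psi(B)$, and $\theta$ is doubled only when $\Psi(B)\le3k$. So $\Psi(B)\le6k$ throughout. At the start of each iteration we have $W-\mathrm w(B)\ge1$, which implies both $\theta\le6k$ and $\Phi(B)\le6k$.

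The bound on $\theta$ shows that there are $O(\log(\mathrm w(E)+2))$ doublings. There are $O(m^2)$ consecutive moves without a doubling, so the expected running time is polynomial.

The bound on $\Phi$ gives $\ell^i(B)\le2\alpha\ln(6k)$ before the last move of Step (c), and that move adds at most $\alpha$. If Step (c) makes no move, then $\Phi(B)\le3k$. After undoing the rounding of the lengths, any returned basis has weight at least $W$ and violation at most

$$2\alpha\ln(6k)+\alpha+1=O(\log^5m\log^2k).$$

By Lemma 6, no target $W\le\text{OPT}$ is rejected. Binary search on $W$ therefore returns a common basis of optimal weight. ∎
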